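# Precedence-Constrained Decision Trees and Coverings with Costs, Priors and Small Join Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szyfelbein and Dereniowski gave $O^*(\sqrt m)$-approximations for decision tree and covering problems with $m$ precedence-constrained tests or sets. Their results assume unit costs and a uniform prior. We replace $\sqrt m$ by $k^{1/3}$, up to logarithmic factors, and allow arbitrary costs and priors. Here $k$ is the *join width* of the precedence order. It never exceeds the width of the order, and it equals 1 for inforests and outforests. A single decision tree achieves the guarantee for the worst case and the average case simultaneously.

The main tool is a structural theorem: every precedence order can be unfolded into a tree of polynomial size with stretch $O(k^{1/3}\log^2 2k)$, without looking at the items to be covered. We also construct unfoldings for planar and bounded-treewidth precedence graphs, which give polylogarithmic ratios. Finally, we show that polynomial-size unfoldings need stretch $k^{1/4-o(1)}$ in general, and that the same lower bound holds conditionally for all polynomial-time algorithms.

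## 1 Introduction

An unknown target belongs to a set $\mathcal H$ of $n$ hypotheses. Each of $m$ tests partitions $\mathcal H$, and performing a test reveals the part containing the target. The tests are partially ordered, and a test becomes available once all its predecessors have been performed. We want an adaptive strategy that identifies the target cheaply, either in the worst case or on average. In the related covering problems, the ordered objects are subsets of a universe, and choosing a set forces us to choose its predecessors.

Szyfelbein and Dereniowski [SD] approximate these problems within $\sqrt m$ times logarithmic factors. Their bound depends on the total number of tests, even when the order is simple. For example, a few long pipelines of tests with dependencies between them receive no better guarantee than an arbitrary order. Their bound also requires equally expensive tests and equally likely hypotheses, and they leave non-uniform priors open. This paper addresses both limitations.

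### 1.1 Related Work

**Optimal Decision Tree.** Without precedence constraints, Gupta, Nagarajan and Ravi [GNR] gave an $O(\log n)$-approximation for arbitrary costs and priors. Cicalese, Laber and Saettler [CLS] obtained this ratio for both criteria with one tree. Navidi, Kambadur and Nagarajan [NKN] analysed a greedy rule through a recurrence over doubling time scales. Section 3 adapts ideas from these papers.

**Set Cover with precedence constraints.** McClintock, Mestre and Wirth [MMW] gave an $O(\sqrt m)$-approximation for the min-sum objective, and $m^{1/12-\epsilon}$ hardness under a planted dense subgraph conjecture. The paper [SD] extends both to partial covers and decision trees, and obtains polylogarithmic ratios for inforests and outforests. Szyfelbein [Sz] studies a version on parallel machines.

**Red-Blue Set Cover.** In this problem one covers all blue elements while touching as few red elements as possible. Red elements play the role of predecessors. Chlamtáč, Makarychev and Vakilian [CMV] gave an $\tilde O(M^{1/3})$-approximation for instances with $M$ sets. They also proved $M^{1/4-\epsilon}$ hardness under the Hypergraph Dense-vs-Random conjecture of [CDM]. Their algorithm is the closest earlier work to Section 4, and the exponent $1/3$ originates there.

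### 1.2 Our results and techniques

Call an element a *fork* if it has at least two immediate successors. Call it *shared* if it is a fork or lies above one. A *join* is an element with at least two shared immediate predecessors. The *join width* $k$ is the largest number of pairwise incomparable joins, and we set $k=1$ if there are no joins.

Thus $k=1$ for inforests and outforests. An order consisting of $q$ pipelines has $k\le q$, whatever their lengths and the dependencies between them.

**Approximation Results.**

**Theorem 1.1.** Let $\Delta=k^{1/3}\log^2(2k)$. For arbitrary precedence constraints and arbitrary positive costs, there are deterministic polynomial-time algorithms with the guarantees in the last column of Table 1. The decision tree guarantees hold for every prior, and one tree satisfies both.

The same statements hold with $\Delta=\log m$ if the cover graph of the order is planar. They hold with $\Delta=(\tau+1)\log m$ if a tree decomposition of the cover graph of width $\tau$ is given.

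| Problem | [MMW, SD]: unit costs, uniform prior | Here: arbitrary costs and priors |
|---|---|---|
| MDPCS | $O(\sqrt m)$ | $O(\Delta\log m)$ |
| b-PCSC | $(O(\sqrt{m\log n}),1)$ | $(O(\Delta\log m\log n),1)$ |
| f-PCSC | $O(\sqrt{m\log n})$ | $O(\Delta\log m\log n)$ |
| f-PCMSSC | $O(\sqrt{m\log n})$ | $O(\Delta\log m\log n)$ |
| PCWCDT | $O(\sqrt m\log n)$ | $O(\Delta\log m\log n)$ |
| PCACDT | $O(\sqrt m\log^{3/2}n)$ | $O(\Delta\log m\log n)$ |

*Table 1. Approximation guarantees. The problems are defined in Section 2.*

We prove the theorem by replacing the order with a tree of nested precedence-closed families. Every cheap closed family is contained in the union of the labels of a moderately cheap subtree. A known algorithm on trees then solves the budgeted covering problem, and all other problems reduce to that one.

Two steps of the construction come from [CMV]: buying frequently required elements at each cost scale, and branching on one remaining common requirement. The algorithm of [CMV] then rounds a linear program that depends on the items. We instead solve a maximum closure problem whose objective measures progress along chains of joins. As a result, an entire chain counts as one object, and the construction depends only on the order, the costs and the budget.

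**Hardness Results.** The exponent of $k$ cannot be reduced below $1/4$. This is unconditional for polynomial-size unfoldings (Theorem 6.1). For arbitrary algorithms it is conditional and follows from [CMV] (Theorem 6.2).

We do not close the gap between $1/4$ and $1/3$. In particular, for $k=\Theta(m)$ our exponent equals that of [CMV]. The improvements are the dependence on $k$ instead of $m$, the planar and treewidth bounds, and the extension to decision trees with costs and priors.

### 1.3 Organization

Section 2 defines the problems. Section 3 reduces decision trees to budgeted covering. Section 4 constructs the unfoldings, and Section 5 derives the covering algorithms. Section 6 proves the lower bounds.

## 2 Preliminaries and problem definitions

**Partial orders.** Let $(\mathcal S,\preceq)$ be a partial order on $m$ elements with positive rational costs $c$. We write $c(A)=\sum_{S\in A}c(S)$. The *closure* $\mathrm{cl}(A)$ consists of the elements below or equal to a member of $A$. A family is *closed* if it equals its closure. A sequence is closed if all its prefixes are. The *cover graph* connects each element to its immediate successors.

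We assume $m,n\ge2$. Put $b_i=2^i\min_S c(S)$ for $i\ge0$. Polynomially many of these budgets suffice to reach $c(\mathcal S)$.

**Decision trees.** The elements of $\mathcal S$ are tests, and every two hypotheses are separated by some test. A *valid* decision tree identifies every hypothesis and performs a closed sequence of tests on each root-to-leaf path. Let $\mathrm{COST}(D,h)$ be the total cost of the tests that $D$ performs when the target is $h$.

**Problem 2.1 (PCWCDT and PCACDT).** Find a valid tree minimizing, respectively, $\max_h\mathrm{COST}(D,h)$ or $\sum_h p(h)\,\mathrm{COST}(D,h)$, where $p$ is a given prior.

**Set covering problems.** The elements of $\mathcal S$ are subsets of a universe $\mathcal U$ of $n$ items, and together they cover $\mathcal U$. Distinct elements may contain the same items. Write $\mathrm{cov}(A)$ for the union of the members of $A$.

**Problem 2.2 (b-PCSC and MDPCS).** We are given nonnegative item weights $w$. In b-PCSC, maximize $w(\mathrm{cov}(A))$ over closed $A$ with $c(A)\le b$. In MDPCS, maximize $w(\mathrm{cov}(A))/c(A)$ over nonempty closed $A$.

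A *$(\beta,\gamma)$-approximation* for b-PCSC returns a closed family of cost at most $\beta b$ that covers at least $1/\gamma$ of the optimal weight. The b-PCSC row of Table 1 refers to unit item weights.

**Problem 2.3 (f-PCSC and f-PCMSSC).** Given $0<f\le1$, find a closed sequence covering at least $fn$ items. In f-PCSC, minimize its cost. In f-PCMSSC, minimize the sum of the cover times of all items. The cover time of an item is the cost of the shortest prefix covering it, or the cost of the whole sequence if it stays uncovered.

**Unfoldings.** An *unfolding* is a rooted tree whose nodes $x$ carry closed labels $\Lambda(x)\subseteq\mathcal S$. The root has the empty label, and each label contains the label of its parent. The edge from a parent $x$ to a child $y$ has length $c(\Lambda(y)\setminus\Lambda(x))$.

For a subtree $R$ containing the root, let $\Lambda(R)$ be the union of its labels and let $\mathrm{len}(R)$ be its total length. The family $\Lambda(R)$ is closed, and
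$$c(\Lambda(R))\le\mathrm{len}(R).\tag{1}$$
We say that $R$ *captures* a family $O$ if $O\subseteq\Lambda(R)$.

**Definition 2.4.** An unfolding has *stretch $\sigma$ at budget $b$* if every closed $O$ with $c(O)\le b$ is captured by a subtree of length at most $\sigma b$.

## 3 Decision Trees via Covering Problems

Assume in this section that we have a polynomial-time $(\beta,4)$-approximation for b-PCSC with item weights.

Let $H\subseteq\mathcal H$ be a set of at least two candidates. For each test $t$, fix a *major reply*: a reply containing the largest number of members of $H$. Let $\xi_H(t)$ be the set of members of $H$ outside the major reply. These sets, with the order and costs of the tests, form a covering instance on $H$.

**Lemma 3.1.** Let $D^*$ be a valid tree, let $b>0$, and put $G=\{h:\mathrm{COST}(D^*,h)\le b\}$. Some closed family of cost at most $b$ covers all of $G\cap H$ or covers at least $|H|-1$ members of $H$.

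*Proof.* Walk down $D^*$ along major replies. Stop at a leaf, at a missing branch, or just before a test that would raise the total cost above $b$. The tests performed form a closed family $A$.

Every member of $H$ not covered by $A$ follows this entire walk. If one of them lies in $G$, the walk must have ended at its leaf. It is then the only uncovered member. ∎

A *round with budget $b$* on $H$ calls the covering algorithm twice, once with weights $p$ and once with unit weights. It performs the union of the two returned families in topological order, skipping tests performed earlier. This respects precedence and costs at most $2\beta b$.

A hypothesis $h\in H$ *advances* if, when $h$ is the target, at most $7|H|/8$ candidates remain after the round.

**Lemma 3.2.** The advancing hypotheses have probability at least $p(G\cap H)/4$. If $H\subseteq G$, every hypothesis in $H$ advances.

*Proof.* A non-major reply contains at most $|H|/2$ candidates, so every covered hypothesis advances.

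Suppose some closed family of cost at most $b$ covers at least $|H|-1$ candidates. Then the call with unit weights covers at least $(|H|-1)/4\ge|H|/8$ of them. If the target is uncovered, all covered candidates are eliminated. Hence every hypothesis advances. By Lemma 3.1, this case applies whenever $H\subseteq G$.

Otherwise, Lemma 3.1 gives a family covering $G\cap H$. The call with weights $p$ then covers probability at least $p(G\cap H)/4$. ∎

**Algorithm 1.** Put $N=\lceil\log_{8/7}n\rceil$. For $i=0,1,\dots$, run *phase $i$*, which consists of $16N$ rounds with budget $b_i$, each on the current candidate set. Stop when one candidate remains.

**Theorem 3.3.** Algorithm 1 builds, in polynomial time, a valid tree that is an $O(\beta\log n)$-approximation for both PCWCDT and PCACDT.

*Proof.* Each hypothesis advances at most $N$ times, and phase $i$ costs at most $32N\beta b_i$. Both optima are at least $b_0$, because every target requires a test.

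*Worst case.* Let $D^*$ have optimal worst-case cost $\mathrm{OPT}_W$. Let $i$ be the first index with $b_i\ge\mathrm{OPT}_W$. By Lemma 3.2, every unidentified hypothesis advances in every round of phase $i$, so the algorithm has stopped by the end of that phase. Since $b_0+\dots+b_i\le4\,\mathrm{OPT}_W$, the cost is at most $128N\beta\,\mathrm{OPT}_W$.

In particular, there are polynomially many rounds. Each has at most $n$ possible candidate sets, so the whole tree is built in polynomial time.

*Average case.* Let $D^*$ have optimal expected cost $\mathrm{OPT}_A$. Let $q_i$ be the probability that $D^*$ pays more than $b_i$. Let $a_i$ be the probability that our tree has not identified the target after phase $i$, and put $a_{-1}=1$.

Throughout phase $i$, the unidentified hypotheses with $\mathrm{COST}(D^*,h)\le b_i$ have probability at least $a_i-q_i$. Sum Lemma 3.2 over all candidate sets and all rounds of the phase. This gives
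$$16N\cdot\frac{a_i-q_i}{4}\le Na_{i-1},\qquad\text{so}\qquad a_i\le q_i+\frac{a_{i-1}}4 .$$

For every $x>0$, the budgets smaller than $x$ sum to at most $2x$. Therefore $\sum_i b_iq_i\le2\,\mathrm{OPT}_A$. The finite sum $Z=\sum_{i\ge0}b_ia_{i-1}$ thus satisfies
$$Z=b_0+2\sum_{i\ge0}b_ia_i\le5\,\mathrm{OPT}_A+Z/2 .$$
The expected cost is at most $32N\beta Z\le320N\beta\,\mathrm{OPT}_A$. ∎

## 4 Unfolding precedence constraints

### 4.1 General precedence constraints

Partition the joins into at most $k$ chains. This is possible by Dilworth's theorem, and takes polynomial time by bipartite matching. Call an element *private* if it is not shared.

We first define a forest on $\mathcal S$ through a partial parent map $\pi$:

- The parent of a join is the preceding join in its chain, if there is one.
- The parent of a shared non-join is its unique shared immediate predecessor, if there is one.
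- All other elements have no parent.

Put $d(S)=\mathrm{cl}(S)\setminus\mathrm{cl}(\pi(S))$, where the second closure is empty if $S$ has no parent.

For a closed family $X$, let $T_X$ be the following labelled tree. Its top node has label $X$. It has one node for each $S\in\mathcal S$, labelled $X\cup\mathrm{cl}(S)$. This node is a child of the node of $\pi(S)$, or of the top node if $S$ has no parent. The edge above it has length at most $c(d(S))$.

The first lemma shows that only joins can make this tree expensive.

**Lemma 4.1.** Let $O$ be closed. The sum of $c(d(S))$ over the shared non-joins of $O$ is at most $c(O)$. The same holds for the sum over the elements that are maximal among the private elements of $O$.

*Proof.* Everything below a private element is private, and a private element has at most one immediate successor. So from a private element there is a unique upward path in the cover graph, until it ends or first reaches a shared element.

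Let $S$ be a shared non-join. Every element of $d(S)\setminus\{S\}$ lies in the closure of a private immediate predecessor of $S$. Hence $S$ is the first shared element on its upward path. The sets $d(S)$ of shared non-joins are therefore pairwise disjoint.

Two private elements whose closures intersect lie on one upward path, so they are comparable. Hence the maximal private elements of $O$ have disjoint closures.

All the sets considered are contained in $O$, which proves both claims. ∎

Fix a budget $b$ and put
$$a=\lceil k^{1/3}\rceil,\qquad J=\lceil\log_2k\rceil,\qquad r_j=\frac b{2^j},\qquad D_j=\frac{kr_j}{ab},\qquad \lambda_j=\frac b{ar_j}.$$

**Algorithm 2.** Start with $X_0=\emptyset$. For $j=0,\dots,J-1$, do the following.

1. Call a join $S$ *$j$-cheap* if $c(\mathrm{cl}(S)\setminus X_j)\le r_j$. For each chain $i$, put $E_{ij}=\mathrm{cl}(S)\setminus X_j$, where $S$ is the last $j$-cheap join of the chain. If there is none, put $E_{ij}=\emptyset$.
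2. Obtain $X_{j+1}$ from $X_j$ by adding every element that belongs to $E_{ij}$ for more than $D_j$ chains $i$.
3. For a closed family $Y$, let $\phi_{ij}(Y)$ be the largest value of $c(\mathrm{cl}(S)\setminus X_j)$ over the $j$-cheap joins $S\in Y$ of chain $i$. If there is none, put $\phi_{ij}(Y)=0$.
4. For each $v\notin X_{j+1}$, put $I_{jv}=\{i:v\in E_{ij}\}$. Find a closed family $Y_{jv}$ maximizing
$$\lambda_j\sum_{i\in I_{jv}}\phi_{ij}(Y)-c(Y).\tag{2}$$

Finally, put $X=X_J$ and attach $T_X$ below an empty root. For each pair $(j,v)$ from step 4, attach $T_{X\cup Y_{jv}}$ below the top node of $T_X$.

Step 4 takes polynomial time. Indeed, the $j$-cheap joins form a prefix of each chain, and a closed family also meets each chain in a prefix. Assign to each $j$-cheap join $S$ the amount by which $c(\mathrm{cl}(S)\setminus X_j)$ exceeds the value for the preceding join, taking that value to be zero for the first join. Then $\phi_{ij}(Y)$ is the sum of these amounts over the joins of chain $i$ in $Y$. Thus (2) is a maximum-weight closure problem, which reduces to minimum cut [Pic].

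**Lemma 4.2.** Every $X_j$ is closed, and $c(X)\le Jab$.

*Proof.* Suppose $v$ is added in step 2, and let $v'\preceq v$ with $v'\notin X_j$. Every $E_{ij}$ containing $v$ also contains $v'$, so $v'$ is added as well.

Since $\sum_i c(E_{ij})\le kr_j$, the elements added in iteration $j$ cost at most $kr_j/D_j=ab$. ∎

**Lemma 4.3.** Let $Y=Y_{jv}$, and let $O$ be closed with $c(O)\le b$. Then
$$c(Y)\le ar_j\qquad\text{and}\qquad\sum_{i\in I_{jv}}\bigl(\phi_{ij}(O\cup Y)-\phi_{ij}(Y)\bigr)\le ar_j .$$

*Proof.* Since $v\notin X_{j+1}$, we have $|I_{jv}|\le D_j$. Also $\phi_{ij}\le r_j$. Comparing $Y$ with the empty family in (2) gives
$$c(Y)\le\lambda_jD_jr_j=kr_j/a^2\le ar_j .$$
Comparing $Y$ with the closed family $O\cup Y$ bounds the sum by $c(O\setminus Y)/\lambda_j\le b/\lambda_j=ar_j$. ∎

**Theorem 4.4.** Algorithm 2 constructs an unfolding with $O(m^2\log 2k)$ nodes and stretch $O(k^{1/3}\log^2 2k)$ at budget $b$.

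*Proof.* There are at most $Jm+1$ attached trees, each with $m+1$ nodes.

Let $O$ be closed with $c(O)\le b$. We build a subtree capturing $O$, beginning with the edge from the root to the top of $T_X$. By Lemma 4.2, this edge has length at most $Jab$.

*Classifying the chains.* For each chain $i$ meeting $O$, let $S_i$ be its last join in $O$. The *class* of the chain is the least $j<J$ such that
$$c(\mathrm{cl}(S_i)\setminus X_{j+1})>r_{j+1}.$$

Suppose there is no such $j$. Then $c(\mathrm{cl}(S_i)\setminus X)\le r_J\le b/k$. This also holds when $J=0$, because $\mathrm{cl}(S_i)\subseteq O$. For each such chain, take the path to $S_i$ in $T_X$. These paths have total length at most $b$.

*Chains of class $j$.* By the minimality of $j$, the join $S_i$ is $j$-cheap. For $j=0$ this follows from $c(O)\le b$. Therefore
$$F_i=\mathrm{cl}(S_i)\setminus X_{j+1}$$
is a subset of $O\cap E_{ij}$ of cost greater than $r_j/2$.

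Draw an element of $O$ with probability proportional to its cost. It belongs to $F_i$ with probability greater than $2^{-j-1}$. After $2^{j+1}(J+1)$ independent draws, the probability that some $F_i$ of class $j$ is missed is at most $ke^{-(J+1)}<1$. Hence a set of at most $2^{j+1}(J+1)$ elements meets all these $F_i$.

Assign each chain $i$ of class $j$ to one such element $v\in F_i$. Then $v\notin X_{j+1}$ and $i\in I_{jv}$.

Fix an element $v$ that receives a chain, and write $Y=Y_{jv}$. Take the edge to the top of $T_{X\cup Y}$, whose length is at most $c(Y)$. Inside that tree, take the path to $S_i$ for each chain assigned to $v$. This path has length
$$c\bigl(\mathrm{cl}(S_i)\setminus(X\cup Y)\bigr)\le\phi_{ij}(O\cup Y)-\phi_{ij}(Y).\tag{3}$$

To check (3), note that its left side is zero if $S_i\in Y$. Otherwise, let $S'$ be the last join of chain $i$ in $Y$, and read $\mathrm{cl}(S')$ as empty if there is none. Then $\mathrm{cl}(S')\subseteq Y\cap\mathrm{cl}(S_i)$, and the right side of (3) equals
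$$c(\mathrm{cl}(S_i)\setminus X_j)-c(\mathrm{cl}(S')\setminus X_j)=c\bigl(\mathrm{cl}(S_i)\setminus(X_j\cup\mathrm{cl}(S'))\bigr).$$
This is at least the left side.

All terms of the sum in Lemma 4.3 are nonnegative. Hence everything taken for $v$ has length at most $2ar_j$. Class $j$ therefore contributes at most
$$2^{j+1}(J+1)\cdot2ar_j=4a(J+1)b .$$

*The remaining elements.* The chosen paths contain a node for every join of $O$. Process the shared non-joins $S\in O$ in topological order. Add the node of $S$ below the chosen node of $\pi(S)$, or below the top of $T_X$ if $S$ has no parent. Finally, add the maximal private elements of $O$ below the top of $T_X$. By Lemma 4.1, these additions have length at most $2b$.

The resulting subtree captures $O$ and has length at most $\bigl(Ja+4aJ(J+1)+3\bigr)b$. ∎

### 4.2 Special cases of precedence constraints

An order can have large join width and still be easy to separate. The following recursion is modelled on the planar directed Steiner tree algorithm of Friggstad and Mousavi [FM] and on its tree-embedding form in [CJKZZ].

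Call a closed family $P$ *$s$-separable* if, for every $A\subseteq P$, we can find in polynomial time a union $Q\subseteq A$ of at most $s$ chains with the following property: every component of the cover graph restricted to $A\setminus Q$ has at most $|A|/2$ elements.

**Lemma 4.5.** Let $P$ be $s$-separable and let $b>0$. In polynomial time we can construct an unfolding with $m^{O(1)}$ nodes in which every closed $O\subseteq P$ with $c(O)\le b$ is captured with length
$$O(s\log m)\cdot\bigl(c(O)+|O|\,b/m\bigr).$$

*Proof.* Use the budgets $b/2^j$ with $0\le j\le\lceil\log_2m\rceil$. A call is a triple $(X,A,r)$, where $r$ is one of these budgets, $X$ and $X\cup A$ are closed, and $A\cap X=\emptyset$. The children of the root are the calls $(\emptyset,P,r)$ for all $r$.

A call finds a separator $Q$ for $A$ and creates a node with label
$$X'=X\cup\bigcup\{\mathrm{cl}(S):S\in Q,\ c(\mathrm{cl}(S)\setminus X)\le r\}.$$
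Closures along a chain are nested, so the edge above this node has length at most $sr$.

Let $A'$ consist of the elements of $A\setminus X'$ whose closures avoid $Q\setminus X'$. For each component $A''$ of the cover graph on $A'$ and each budget $r'\le r$, make the child call $(X',A'',r')$. This call is legal, because an immediate predecessor of an element of $A''$ lies in $X'$ or in $A''$.

Since $A'\cap Q=\emptyset$, we have $|A''|\le|A|/2$. The depth is therefore $O(\log m)$. There are $2^{O(\log m)}$ non-increasing budget sequences of this length, and each leads to at most $m$ nodes. This proves the size bound.

To capture $O$, choose calls satisfying $c(O\cap A)\le r$. In such a call, every $S\in O\cap Q$ has $\mathrm{cl}(S)\setminus X\subseteq O\cap A$, so $S\in X'$. Consequently $O\cap A\subseteq X'\cup A'$.

Continue in each component $A''$ meeting $O$, using the least budget $r'\ge c(O\cap A'')$. Choose the initial budget in the same way. Then $r'\le r$ and $r'\le2c(O\cap A'')+b/m$. The chosen sets at any one depth are disjoint and meet $O$. Each depth therefore contributes length at most $s(2c(O)+|O|b/m)$. ∎

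For planar graphs we use a separator theorem of Thorup [Th]. Given a connected planar graph with nonnegative vertex weights and a rooted spanning tree, one can find in polynomial time three root paths whose removal leaves components of at most half the total weight.

**Theorem 4.6.** Given a width-$\tau$ tree decomposition of the cover graph, we can construct an unfolding with stretch $O((\tau+1)\log m)$ at any given budget. If the cover graph is planar, we can achieve stretch $O(\log m)$. Both unfoldings have $m^{O(1)}$ nodes and take polynomial time to construct.

*Proof.* In the first case, every $A$ has a balanced separator contained in one bag. Thus $\mathcal S$ is $(\tau+1)$-separable, and Lemma 4.5 applies.

In the planar case, treat each connected component as follows. Choose an element $z$, and let $L_i$ consist of the elements at distance $i$ from $z$ in the comparability graph.

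We define a spanning tree of the cover graph rooted at $z$. Let $S\in L_i$ with $i\ge1$.

- If $S$ lies above some $S'\in L_{i-1}$, its parent is an immediate predecessor $W$ with $S'\preceq W$.
- Otherwise, $S$ lies below some $S'\in L_{i-1}$, and its parent is an immediate successor $W$ with $W\preceq S'$.

In both cases $W\in L_{i-1}\cup L_i$. If the first case applies to $S$ and $W\in L_i$, then it also applies to $W$. Within one layer, a sequence of parents therefore ascends, then descends, and then enters the previous layer. So the parent map defines a tree, and each root path meets each layer in at most two chains.

The closed family $P_i=\mathrm{cl}(L_i)$ lies in $L_{i-1}\cup L_i\cup L_{i+1}$. For $A\subseteq P_i$, apply the separator theorem with weight one on $A$ and zero elsewhere. The three root paths meet $A$ in at most 18 chains, so $P_i$ is 18-separable.

Apply Lemma 4.5 to every $P_i$ of every component, and identify the roots. A closed family $O$ is the union of the closed families $O\cap P_i$, and each element occurs in at most three of them. If $c(O)\le b$, their total capturing length is $O(b\log m)$. ∎

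## 5 Set covering with precedence constraints

We use the algorithm of Gupta, Nagarajan and Ravi for Group Steiner Orienteering.

**Theorem 5.1 ([GNR]).** We are given a rooted tree with $N$ nodes and nonnegative edge lengths, weighted groups of nodes, and a budget $B$. A deterministic polynomial-time algorithm finds a rooted subtree of length $O(B\log N)$ that meets groups of at least one quarter of the maximum weight met by a rooted subtree of length at most $B$.

The statement in [GNR] concerns tours in general metrics and has a factor $\log^2N$. One logarithm comes from embedding the metric into a tree and is unnecessary here. The tree version is also used in [SD, Sz].

Let $\Delta$ be any applicable value from Theorem 1.1.

**Theorem 5.2.** With arbitrary costs and item weights, b-PCSC has a polynomial-time $(\beta,4)$-approximation with $\beta=O(\Delta\log m)$.

*Proof.* Using Theorem 4.4 or 4.6, construct an unfolding with stretch $\sigma=O(\Delta)$ at budget $b$. For each item $u$, form a group of weight $w(u)$ from the nodes whose labels cover $u$.

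An optimal family is captured by a subtree of length at most $\sigma b$. Apply Theorem 5.1 with this budget, obtain a subtree $R$, and return $\Lambda(R)$. This family is closed and covers at least a quarter of the optimal weight. By (1), it costs $O(\sigma b\log m)$. ∎

**Corollary 5.3.** MDPCS has an $O(\beta)$-approximation. With unit item weights, b-PCSC has an $(O(\beta\log n),1)$-approximation. Both f-PCSC and f-PCMSSC have $O(\beta\log n)$-approximations.

*Proof.* For MDPCS, try all budgets $b_i$ and keep the densest nonempty output. If $O$ is optimal, some budget satisfies $c(O)\le b_i<2c(O)$. That call loses a factor of at most $8\beta$ in density.

For b-PCSC, call Theorem 5.2 repeatedly, with unit weights on the items not yet covered. Each call reduces any remaining deficit from the optimal number of items by at least a quarter. After $\lceil\log_{4/3}(n+1)\rceil$ calls, the deficit is below one, so none remains. The union of the outputs costs at most $\beta'b$, where $\beta'=O(\beta\log n)$.

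For the last two problems, put $q=\lceil fn\rceil$. Run the preceding algorithm with budgets $b_0,b_1,\dots$. Concatenate the outputs, each in topological order, and omit repetitions. Stop as soon as $q$ items are covered.

For $j\le q$, let $t_j$ be the cost of the shortest prefix of our sequence covering at least $j$ items. Define $t_j^*$ in the same way for an arbitrary feasible sequence. The first budget $b_i\ge t_j^*$ produces a family covering at least $j$ items. Hence
$$t_j\le\beta'(b_0+\dots+b_i)\le4\beta't_j^* .$$

Taking $j=q$ proves the claim for f-PCSC. Our f-PCMSSC objective equals $\sum_{j\le q}t_j+(n-q)t_q$. The objective of the other sequence is at least the same expression in the $t_j^*$. This proves the last claim. ∎

Theorem 1.1 follows from Theorem 5.2, Corollary 5.3 and Theorem 3.3.

## 6 Hardness

### 6.1 Unfoldings

**Theorem 6.1.** For arbitrarily large $k$, there are an order with join width $k$ and $m=O(k)$ elements, costs and a budget for which every unfolding with $M$ nodes has stretch $\Omega(k^{1/4}/\log 2M)$.

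*Proof.* Take the complete graph on $s^2$ vertices, where $s\ge4$ is even. The elements of the order are its vertices, of cost 1, and its edges, of cost $s^{-2}$. Each edge lies above its endpoints. The joins are exactly the edges, so $k=\Theta(s^4)$. Set $b=s+1$.

Fix an unfolding and put $\ell=\log_2(2M^2)$. For an ancestor $x$ of a node $y$, let $A_{xy}$ be the set of graph vertices in $\Lambda(y)\setminus\Lambda(x)$.

Choose a uniformly random set $V$ of $s$ vertices. For a fixed vertex set $A$ and a positive integer $t\ge6|A|/s$,
$$\Pr[|A\cap V|\ge t]\le\binom{|A|}{t}s^{-t}\le2^{-t}.$$
By a union bound, some $V$ satisfies
$$|A_{xy}\cap V|\le6|A_{xy}|/s+\ell\quad\text{for all pairs }x,y.\tag{4}$$

Let $O$ consist of $V$ and all edges inside $V$. It is closed and costs at most $b$. Suppose a subtree $R$ of length $L$ captures $O$.

Call a non-root node of $R$ *heavy* if its parent edge and everything below it in $R$ have total length at least $s$. The root and the heavy nodes form a subtree with at most $L/s$ non-root leaves. This subtree is an edge-disjoint union of at most $L/s$ descending paths. By (4), its labels contain at most $(6+\ell)L/s$ vertices of $V$. If this quantity exceeds $s/2$, then $L=\Omega(s^2/\ell)$.

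Otherwise, some set $V'\subseteq V$ of $s/2$ vertices avoids all heavy labels. Let $y$ be a non-root node of $R$ that is not heavy. Let $x$ be its nearest ancestor that is heavy or is the root. Then $|A_{xy}|<s$, so by (4) the label $\Lambda(y)$ contains at most $6+\ell$ vertices of $V'$.

The number of pairs from $V'$ that occur in $\Lambda(y)$ but not in its parent's label is therefore at most $6+\ell$ times the length of the parent edge. Every pair from $V'$ occurs in some label, because $R$ captures the corresponding graph edge. Hence $(6+\ell)L\ge\binom{s/2}{2}$.

In both cases $L/b=\Omega(s/\ell)$. ∎

### 6.2 Arbitrary algorithms

We use [CMV, Theorem 1.6]. Under the Hypergraph Dense-vs-Random conjecture of [CDM], Red-Blue Set Cover with $M$ sets has no polynomial-time $M^{1/4-\epsilon}$-approximation for any $\epsilon>0$. The hard instances have size polynomial in $M$.

**Theorem 6.2.** Assume this conjecture. For all constants $\epsilon,C>0$, none of f-PCSC, PCWCDT and PCACDT has a polynomial-time $k^{1/4-\epsilon}\log^C(mn)$-approximation, even with unit costs.

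*Proof.* We may assume that the red-blue optimum is positive. Take the blue elements as items, and set $f=1$. Replace each red element by $M$ empty sets, placed below every original set that contains it. Only original sets can be joins, so $k\le M$.

A cover touching $r\ge1$ red elements gives a closed cover of size at most $Mr+M\le2Mr$. Conversely, a closed cover of size $z$ touches at most $z/M$ red elements. Ratios are thus preserved within a factor of two, which proves the claim for f-PCSC.

For decision trees we use a variant of the reduction in [SD]. The hypotheses are the items together with one extra hypothesis $h_0$. The test of a set has a singleton reply for each of its items and one reply for all other hypotheses.

The path identifying $h_0$ must be a closed cover. Conversely, performing a closed cover identifies every hypothesis. The worst-case optimum therefore equals the covering optimum. If $p(h_0)=1/2$, expected cost preserves ratios within another factor of two. ∎

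## 7 Conclusions and open problems

Up to logarithmic factors, the approximability of these problems is bounded in terms of the number of incomparable joins. This remains true with arbitrary costs and priors. Planarity or bounded treewidth removes the polynomial factor altogether.

The main open problem is the correct exponent of $k$, which lies between $1/4$ and $1/3$ for polynomial-size unfoldings. An efficient construction with smaller stretch would improve every row of Table 1. It would also be interesting to extend Theorem 4.6 to all proper minor-closed classes.
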